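\documentclass[10pt]{article}
\usepackage{amssymb, amsmath, amsthm, geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem*{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\title{The extended Gini index on finite utility domains: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dubey and Laguzzi introduced an extended Gini index on the set $Y^\N$ of infinite utility streams. Their main result is that, for finite $Y\subset\R$, it satisfies anonymity and the fixed-step asymptotic Pigou-Dalton principle. We give a short proof, which replaces their case analysis by one linear inequality and a count of ties. It yields a lower bound on the welfare gain from transfers whose dependence on $|Y|$ is optimal up to a factor of two.

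\medskip
\noindent \emph{Keywords:} Anonymity, Extended Gini index, Pigou-Dalton transfer principle, Social welfare function.

\noindent \emph{Journal of Economic Literature} Classification Numbers: C65, D63, D71.
\end{abstract}

\section{Introduction}\label{s1}

The Gini index measures inequality in a finite population through the mean absolute difference between incomes \citep{gini1912}. \citet{dubey2021a} carry this idea over to infinite utility streams. They compute the mean difference over longer and longer horizons, take the lower limit, and change the sign. Their main result (Proposition 1 of that paper) is that this social welfare function satisfies two equity axioms whenever the set $Y$ of utility levels is finite. The purpose of this note is to prove that result in a few lines.

The first axiom is anonymity \citep{diamond1965}, under which it does not matter which of two generations receives which utility. The second descends from the transfer principle of \citet{pigou1912} and \citet{dalton1920}, which \citet{dubey2021b} extended to infinitely many simultaneous transfers. The version at issue here demands a strict gain in welfare when the transfers take place within time blocks of a fixed length and involve a set of generations of positive density.

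It is classical that each transfer lowers the Gini index of a finite population. This alone does not give the result, because a strict inequality may be lost in the limit. One has to show that, over $n$ generations, the sum of absolute differences falls by an amount of order $n^2$. The only earlier proof we know of, that of \citet{dubey2021a}, examines how pairs of transfers interact, through four cases and four auxiliary signs. We instead bound the fall from below by an expression that is \emph{linear} in the transfers, so that each transfer can be treated on its own. Each one contributes in proportion to at least the number of generations tied with its donor or its recipient, and a finite $Y$ forces many ties.

The linear bound is not a new idea. It is the supporting hyperplane inequality for a symmetric convex function, familiar from the theory of majorization \citep{marshall2011}. Its coefficients are the rank weights of the Gini index, as in \citet{sen1973} and \citet{weymark1981}. What we add is its combination with the count of ties. The resulting estimate also corrects a constant in the original argument (Remark \ref{R3}).

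Section \ref{s2} fixes notation, and section \ref{s3} states the transfer principle. The result and its proof are in section \ref{s4}. Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}

\subsection{Notations and definitions}

Let $\N=\{1,2,\dots\}$, and let $\sgn t$ be $-1$, $0$ or $1$ according as $t$ is negative, zero or positive. A \emph{pairing function} is a map $\alpha$ from a set $\dom(\alpha)\subseteq\N$ to itself with $\alpha(\alpha(k))=k$ for all $k\in\dom(\alpha)$. The sets $\{k,\alpha(k)\}$ are its \emph{pairs}; they partition $\dom(\alpha)$.

\subsubsection{Density}
For $S\subseteq\N$, the lower asymptotic density is
\[
\underline{d}(S)=\liminf_{n\to\infty}\frac{|S\cap[1,n]|}{n}.
\]

\subsubsection{Social welfare functions}
Throughout, $Y\subset\R$ is a finite set of utility levels and $X=Y^\N$ is the set of utility streams. We assume $|Y|\geq2$, since otherwise there is only one stream, and we write $\delta>0$ for the least distance between two distinct elements of $Y$. A \emph{social welfare function} is a map $W:X\to\R$. It represents the order that ranks $y$ at least as high as $x$ when $W(y)\geq W(x)$. We state the axioms directly in terms of $W$.

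\subsubsection{Anonymity}
\begin{definition}
\emph{(Anonymity - AN):\quad $W(x)=W(y)$ whenever $y$ results from $x$ by exchanging two coordinates.}
\end{definition}

\section{Generalized Pigou-Dalton transfer principles}\label{s3}

Let $x,y\in X$ and let $\alpha$ be a pairing function. We say that $y$ is \emph{obtained from $x$ by transfers along $\alpha$} if $x_k=y_k$ for all $k\notin\dom(\alpha)$, and each pair of $\alpha$ consists of a poorer generation $p$ and a richer generation $q$ with
\begin{equation}\label{E1}
x_p+\e=y_p<y_q=x_q-\e
\end{equation}
for some $\e>0$, which may depend on the pair. Since $\e$ is a difference of two elements of $Y$, we have $\e\geq\delta$.

\begin{definition}
\emph{A pairing function has \emph{step} $h\in\N$ if each of its pairs lies in one of the blocks $((N-1)h,Nh]$, $N\in\N$.}
\end{definition}

\begin{definition}
\emph{(Fixed-step asymptotic Pigou-Dalton - s-APD, with step $h$):\quad $W(y)>W(x)$ whenever $y$ is obtained from $x$ by transfers along a pairing function $\alpha$ of step $h$ with $\underline{d}(\dom(\alpha))>0$.}
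\end{definition}

This is the axiom of \citet{dubey2021a}, except that we do not require the density of $\dom(\alpha)$ to exist. That change can only strengthen the axiom.

\section{Representation under the fixed-step asymptotic principle}\label{s4}

Fix $h\in\N$. The \emph{extended Gini index} of \citet{dubey2021a} is
\[
W(x)=-\liminf_{N\to\infty}\frac{G_{Nh}(x)}{(Nh)^2},
\qquad\text{where}\qquad
G_n(x)=\sum_{i=1}^n\sum_{j=1}^n|x_i-x_j|.
\]
It is real-valued because $Y$ is bounded.

\begin{proposition}\label{P1}
Let $Y\subset\R$ be finite and $h\in\N$. The extended Gini index $W$ satisfies AN and s-APD with step $h$. More precisely, if $y$ is obtained from $x$ by transfers along a pairing function $\alpha$ of step $h$, then
\begin{equation}\label{E2}
W(y)-W(x)\geq\frac{2\delta}{|Y|}\,\underline{d}(\dom(\alpha))^2.
\end{equation}
\end{proposition}

\begin{proof}
Exchanging two coordinates leaves $G_n$ unchanged for all large $n$, so AN holds.

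To prove \eqref{E2}, let $n$ be a multiple of $h$, so that $D=\dom(\alpha)\cap[1,n]$ is a union of pairs. Put $s_{ij}=\sgn(y_i-y_j)$. Then $|x_i-x_j|\geq s_{ij}(x_i-x_j)$ and $|y_i-y_j|=s_{ij}(y_i-y_j)$. Subtracting, summing, and using $s_{ji}=-s_{ij}$, we get
\begin{equation}\label{E3}
G_n(x)-G_n(y)\;\geq\;\sum_{i,j\leq n}s_{ij}\bigl[(x_i-y_i)-(x_j-y_j)\bigr]
\;=\;2\sum_{j\leq n}\,\sum_{i\in D}s_{ij}(x_i-y_i).
\end{equation}

Fix $j$. By \eqref{E1}, a pair $\{p,q\}$ contributes $\e(s_{qj}-s_{pj})$ to the inner sum. As $y_p<y_q$, this contribution is non-negative, and it equals $\e\geq\delta$ when $y_j$ is one of the two distinct values $y_p$, $y_q$. The inner sum is therefore at least $\delta\,m(y_j)$, where $m(v)=|\{i\in D:y_i=v\}|$. Keeping only the terms with $j\in D$ and applying the Cauchy-Schwarz inequality,
\[
G_n(x)-G_n(y)\;\geq\;2\delta\sum_{v\in Y}m(v)^2\;\geq\;\frac{2\delta}{|Y|}\,|D|^2 .
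\]
Move $G_n(y)$ to the right, divide by $n^2$, and take lower limits along the multiples of $h$. Since $\liminf(a_n+b_n)\geq\liminf a_n+\liminf b_n$ for bounded sequences, this gives \eqref{E2}, and hence s-APD.
\end{proof}

The proof is complete, and the following remarks are not needed for it.

\begin{remark}\label{R1}
The index does not depend on $h$, so one function satisfies s-APD for all steps at once. Indeed, let $R=\max Y-\min Y$ and $n\leq k<n+h$. From $0\leq G_n(x)\leq Rn^2$ and $0\leq G_k(x)-G_n(x)\leq R(k^2-n^2)$ we get
\[
\left|\frac{G_k(x)}{k^2}-\frac{G_n(x)}{n^2}\right|\leq R\left(1-\frac{n^2}{k^2}\right)\longrightarrow0\qquad(n\to\infty).
\]
Thus the lower limit along the multiples of $h$ equals the lower limit along all of $\N$.
\end{remark}

\begin{remark}\label{R2}
As worded, Proposition 1 of \citet{dubey2021a} asserts only that \emph{some} social welfare function satisfies AN and s-APD on a finite domain. For that weaker statement one may take
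\[
V(x)=-\liminf_{N\to\infty}\frac1{Nh}\sum_{k=1}^{Nh}x_k^2 .
\]
This function clearly satisfies AN. Each transfer \eqref{E1} lowers the sum of squares by $2\e(y_q-y_p)+2\e^2\geq4\delta^2$, so $V(y)-V(x)\geq2\delta^2\,\underline{d}(\dom(\alpha))$ for transfers of step $h$. The function $V$ is a long-run average of an additive, strictly concave criterion of the kind used by \citet{dalton1920} and \citet{atkinson1970}. The analogous existence result for efficiency, with an asymptotic Pareto axiom in place of s-APD and again with $Y$ finite, is due to \citet{petri2019}.
\end{remark}

\begin{remark}\label{R3}
The factor $2/|Y|$ in \eqref{E2} cannot in general be replaced by anything larger than $4/|Y|$. Let $Y=\{1,\dots,4K\}$, so that $\delta=1$, and let $x$ and $y$ repeat the blocks
\[
(1,4,\;5,8,\;\dots,\;4K-3,4K)\qquad\text{and}\qquad(2,3,\;6,7,\;\dots,\;4K-2,4K-1)
\]
respectively. Then $y$ is obtained from $x$ by transfers along the pairs $\{2k-1,2k\}$, $k\in\N$, which have step $2$ and cover $\N$.

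Within one block, the $K$ pairs occupy disjoint ranges of utility. The sum of the four absolute differences between two distinct pairs therefore depends only on the totals of those pairs, which the transfers preserve. The difference inside each pair falls from $3$ to $1$ and is counted twice. Hence $G_{2K}(x)-G_{2K}(y)=4K$. By periodicity and Remark \ref{R1},
\[
W(y)-W(x)=\frac{4K}{(2K)^2}=\frac1K=\frac4{|Y|}.
\]
The argument in the arXiv version of \citet{dubey2021a} arrives at the lower bound $\frac25\,\underline{d}(\dom(\alpha))^2$ for every domain $\{1,\dots,M\}$. With $K=3$ the gain above is $\frac13$, so that intermediate bound does not hold. Their proposition is nevertheless correct, as \eqref{E2} shows.
\end{remark}

\section{Conclusions}\label{s5}

On a finite utility domain, the extended Gini index satisfies anonymity and the fixed-step asymptotic Pigou-Dalton principle, for every step. The proof rests on the linear bound \eqref{E3}, which removes the need to study interactions between transfers. In the transfer estimate, finiteness of $Y$ serves to bound the size of a transfer away from zero and to produce ties. Neither is guaranteed on infinite domains, and we do not address the impossibility statement or the open question that \citet{dubey2021a} formulate for such domains.

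\end{document}
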